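\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\theenumi}{\roman{enumi}}

\begin{document}

\title{Rate and latency limits of state estimation\\ under small pointwise maximal leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

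\begin{abstract}
Pointwise maximal leakage (PML) limits the factor by which an observation can raise an adversary's belief. Liu, Kawano and Cao bounded the Kalman filtering error of a linear system from below in terms of the PML of a Gaussian mechanism. This paper determines how large such a bound can be when every causal mechanism is allowed and the budget is small. We consider a fully observed linear Gaussian system with nonsingular noise, and require each output to leak at most $\eps$ given the past outputs, with probability one. We show that the least time-averaged error is that of an estimator which receives $\eps$ nats per step and is then delayed by a geometric time with parameter $\eps^2$. This error is the value of a convex program. The lower bound and a matching mechanism agree up to factors $1\pm7\eps^{1/6}$ in the budget and in the error, for all $\eps$ below a constant that depends on neither the system nor its dimension. For a standard random walk in $\bR^n$, the optimal error per coordinate is asymptotic to $n/(2\eps)+1/\eps^2$, and a mutual-information constraint accounts for the first term only. In the same regime, we obtain the budget needed to track an unstable system and the optimal private linear--quadratic control cost.
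\end{abstract}

\section{Introduction}

A sensor that reports on a sensitive process serves a legitimate estimator and informs an eavesdropper at the same time. When the model is public, both have a prior on the state before any report is sent. Pointwise maximal leakage (PML) \cite{PML,PMLgen} is designed for this situation. A report has leakage at most $\eps$ if it multiplies the probability of no event by more than $e^\eps$.

Liu, Kawano and Cao \cite{LKC} brought PML to linear time-invariant (LTI) systems. They showed that a linear Gaussian mechanism of rank $m$ has leakage at most $\eps$ with probability at least $1-\delta$ exactly when its mutual information (MI) is at most $\eps-\frac12\mathbf F^{-1}_{\chi^2_m}(1-\delta)$. For a stable system with noise covariance $Q$, they deduced that the steady-state Kalman error covariance $P$ satisfies \cite[Theorem 4.1]{LKC}
\begin{equation}\label{eq:LKC}
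\log\det P\ge \mathbf F^{-1}_{\chi^2_m}(1-\delta)-2\eps+\log\det Q .
\end{equation}
Within the Gaussian class, therefore, PML is an MI constraint with a shifted budget, and $\eps$ and $\delta$ cannot both be small. In this paper we ask what replaces \eqref{eq:LKC} when the mechanism is arbitrary, $\delta=0$ and $\eps$ is small. We find that PML restricts both the rate at which information arrives and its latency, and that asymptotically it restricts nothing else.

\subsubsection*{Literature Review}
The closest works are \cite{LKC} and its sequel \cite{LKC2}, which bounds the error of stable linear estimators with Gaussian release noise. Both need $\eps$ to exceed half a chi-squared quantile. The Gaussian mechanism is studied further in \cite{Envelope}. For one release of a finite-valued secret, Grosse, Saeidian and Oechtering \cite[Theorem 3]{Extremal} found the optimal high-privacy mechanism, which lowers the probability of one symbol and multiplies all others by $e^\eps$. Our mechanism follows the same principle. Contraction of divergences under PML, for priors with densities bounded below, is treated in \cite{Dobrushin,Contraction}, and the factor $(e^\eps-1)^2$ is familiar from local differential privacy \cite{DJW}. These results do not determine the optimal error of tracking a moving state.

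Under an MI constraint, that error is given by the sequential rate-distortion function \cite{GP,TSM}. Tanaka et al.\ expressed this function as a semidefinite program \cite{Tanaka,TanakaLQG}, and we use their description. The corresponding stability threshold is the data-rate theorem \cite{NairEvans}. Sahai and Mitter \cite{SahaiMitter} showed that over noisy channels the distribution of the decoding delay also matters, and geometric delays are standard in filtering with packet drops \cite{Sinopoli}. Our construction uses two known coding ideas: the Poisson functional representation of Li and El Gamal \cite{SFRL}, and posterior matching \cite{Horstein,PM}, which was applied to streaming messages in \cite{Lalitha}.

\subsubsection*{Contributions}
We consider fully observed LTI Gaussian systems, stable or not, with nonsingular noise covariance. Leakage is measured against the prior that the eavesdropper has formed from the past outputs, and errors are averaged over time.
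\begin{enumerate}
\item For every $\eps<\log2$, we prove a lower bound on the error covariance of every causal mechanism that leaks at most $\eps$ per step almost surely. In this bound the errors due to rate and latency add up (Theorem~\ref{thm:lower}).
\item For sufficiently small $\eps$, we construct a mechanism with a public random seed that matches the bound up to factors $1+O(\eps^{1/6})$ in the budget and the error, uniformly over all systems and dimensions (Theorems~\ref{thm:upper} and~\ref{thm:main}).
\item In the same regime, we find the optimal error for random walks, the critical budget for unstable systems, and the optimal linear--quadratic cost (Section~\ref{sec:main}). The last result addresses, for our privacy criterion, the closed-loop co-design question raised in \cite{LKC}.
\end{enumerate}

\subsubsection*{Organization}
Section~\ref{sec:def} gives an example and the definitions. Section~\ref{sec:lower} presents the lower bound and Section~\ref{sec:upper} the mechanism. Section~\ref{sec:main} combines them. The longer proofs are in the appendices.

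\subsubsection*{Notation}
Logarithms are natural, and $\log^+x=\max\{\log x,0\}$. We write $X_{i:j}=(X_i,\dots,X_j)$ and $|x|_G^2=x^\top Gx$. The spectral radius is $\rho(\cdot)$, differential entropy is $h(\cdot)$, and $\mathbf F^{-1}_{\chi^2_m}$ is the chi-squared quantile function. For positive semidefinite matrices, $\limsup_K P_K\preceq P$ means that $\limsup_K v^\top P_Kv\le v^\top Pv$ for all $v$. Equivalently, for each $c>0$ we have $P_K\preceq P+cI_n$ for all large $K$. Random variables take values in standard Borel spaces, and $\inf\emptyset=\infty$. Throughout,
\[
\lambda:=e^\eps,\qquad b:=1-e^{-\eps},\qquad \alpha:=(e^\eps-1)^2=\lambda^2b^2 .
\]

\section{Motivation and Definitions}\label{sec:def}

\subsection{Motivating Example}
The smart-building example of \cite{LKC} models a room temperature by $X_{k+1}=0.75X_k+W_k$ with $W_k\sim\cN(0,0.4)$. The stationary variance is $0.914$. With $\delta=10^{-3}$, a Gaussian mechanism needs $\eps>5.41$, which permits one report to multiply a belief by more than $200$.

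Suppose that the occupant asks for $\eps=0.1$. An MI budget of $0.1$ nats per step would allow the error variance $0.4/(e^{0.2}-0.75^2)=0.607$. Theorem~\ref{thm:lower} shows that no mechanism with a PML budget of $0.1$ per step gets below $0.891$. The gap is wider for slow systems. If $0.75$ is replaced by $1.01$, then an MI budget of $0.01$ keeps the error bounded, whereas the PML budget must exceed $0.131$.

\subsection{Sequential PML Privacy}
Consider the system
\begin{equation}\label{eq:sys}
X_{k+1}=AX_k+W_k,\qquad X_0\sim\cN(0,\Sigma_0),\quad W_k\sim\cN(0,Q),
\end{equation}
where $A\in\bR^{n\times n}$ is arbitrary, $\Sigma_0,Q\succ0$, and $X_0,W_0,W_1,\dots$ are independent. We write $X$ for the whole trajectory.

A \emph{mechanism} consists of a public seed $U$, independent of $X$, and outputs $Y_0,Y_1,\dots$. Let $H_k:=(U,Y_{0:k})$ and $H_{-1}:=U$. We only assume causality: the law of $Y_k$ given $(X,H_{k-1})$ depends on $X$ through $X_{0:k}$ alone.

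\begin{definition}\label{def:pml}
A mechanism is \emph{sequentially $\eps$-PML private} if, for every $k$, almost surely
\begin{equation}\label{eq:pml}
\bP(X_k\in E\mid H_k)\le e^\eps\,\bP(X_k\in E\mid H_{k-1})\quad\text{for all Borel sets }E .
\end{equation}
\end{definition}

This bounds the conditional PML \cite{PML} from $X_k$ to $Y_k$ given $H_{k-1}$. The criterion in \cite{LKC} is unconditional and uses the stationary prior. Conditioning is needed once the sensor has memory, since otherwise it could send a key at one step and the encrypted state at the next, each with zero leakage. The Gaussian mechanisms of \cite{LKC}, started in the stationary law, satisfy \eqref{eq:pml} with probability at least $1-\delta$, because conditioning on the past only lowers their MI.

The error covariances of the optimal estimator, and their averages, are
\[
P_k:=\bE\Cov(X_k\mid H_k),\qquad \bar P_K:=\frac1K\sum_{k=0}^{K-1}P_k .
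\]
With $\cL(S):=ASA^\top+Q$, the prediction error covariance $\bE\Cov(X_k\mid H_{k-1})$ equals $\cL(P_{k-1})$ for $k\ge1$.

\subsection{Rate and Latency}
Our results are stated in terms of two benchmarks. For $S\succ0$, let
\begin{equation}\label{eq:R}
R(S):=\frac12\log\frac{\det\cL(S)}{\det S}
=\frac12\log\det Q+\frac12\log\det(S^{-1}+A^\top Q^{-1}A).
\end{equation}
The function $R$ is nonincreasing. It is also convex, because $(S^{-1}+A^\top Q^{-1}A)^{-1}$ is concave in $S$. The convex set
\[
\cS(r):=\{S\succ0:\ S\preceq\cL(S),\ R(S)\le r\}
\]
consists of the steady-state Kalman error covariances of linear Gaussian sensors that convey at most $r$ nats per step \cite{Tanaka}.

The second benchmark describes an estimate with error covariance $S\succeq0$ that is used after a geometric delay with parameter $\beta\in(0,1)$. Since $Q\succ0$, the Lyapunov equation $D=(1-\beta)\cL(D)+\beta S$ has a solution $D\succeq0$ if and only if $(1-\beta)\rho(A)^2<1$. The solution is then
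\[
\cD_\beta(S):=\sum_{t\ge0}\beta(1-\beta)^t\cL^t(S).
\]
The map $\cD_\beta$ is affine and monotone, and it commutes with $\cL$. The Lyapunov equation, together with $\cL(cS)\preceq c\cL(S)$ for $c\ge1$, gives
\begin{equation}\label{eq:growth}
\cL^t(\cD_\beta(S))\preceq(1-\beta)^{-t}\cD_\beta(S).
\end{equation}
If $S\preceq\cL(S)$, then $\cL^t(S)$ is nondecreasing in $t$. In that case $S\preceq\cD_\beta(S)\preceq\cL(\cD_\beta(S))$, and $\cD_\beta(S)$ is nonincreasing in $\beta$.

\section{A Lower Bound for Arbitrary Mechanisms}\label{sec:lower}

Fix $\eps>0$ and $k$, and condition on $H_{k-1}$. Let $\pi$ and $\nu$ be the conditional laws of $X_k$ and $Y_k$. Condition \eqref{eq:pml} says that $(X_k,Y_k)$ has a density $f\le\lambda$ with respect to $\pi\otimes\nu$. Hence
\begin{equation}\label{eq:dual}
\tilde f:=\frac{\lambda-f}{\lambda-1},\qquad\text{that is,}\qquad (1-b)f+b\tilde f=1,
\end{equation}
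is the density of another coupling of $\pi$ and $\nu$, and $\tilde f\le1/b$. We call a variable $\tilde Y_k$ coupled to $X_k$ in this way the \emph{complementary output}. It is never released. Let $\tilde P_k:=\bE\Cov(X_k\mid H_{k-1},\tilde Y_k)$.

\begin{lemma}\label{lem:dual}
Every sequentially $\eps$-PML private mechanism satisfies
\begin{equation}\label{eq:identity}
P_k=(1-\alpha)\cL(P_{k-1})+\alpha\tilde P_k,\qquad k\ge1 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar x$ be the mean of $\pi$. By \eqref{eq:dual},
\[
\int(x-\bar x)f(x,y)\,\pi(dx)=-(\lambda-1)\int(x-\bar x)\tilde f(x,y)\,\pi(dx).
\]
Take outer products and average over $y\sim\nu$ and $H_{k-1}$. The law of total covariance gives $\cL(P_{k-1})-P_k=\alpha(\cL(P_{k-1})-\tilde P_k)$.
\end{proof}

Dropping $\tilde P_k$ from \eqref{eq:identity} leaves an elementary bound of maximal-correlation type. Keeping it lets us add the cost of a limited rate. The complementary output carries at most $\log(1/b)$ nats, whereas about $1/\eps$ nats can be released during one delay. Hence $\tilde P_k$ is subject to almost the same rate constraint as $P_k$. This leads to the first main result.

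\begin{theorem}\label{thm:lower}
Let $0<\eps<\log2$ and $q\in(\alpha,1]$, and consider a sequentially $\eps$-PML private mechanism for \eqref{eq:sys}. Suppose that, along some sequence $K\to\infty$, $P_K$ is bounded and $\bar P_K\to P$. Then $(1-\alpha)\rho(A)^2<1$, $P\succeq\cD_\alpha(0)$, and
\begin{equation}\label{eq:lower}
P\succeq\Bigl(1-\frac\alpha q\Bigr)\cD_\alpha(S)\qquad\text{for some }S\in\cS\bigl(\eps+q\log(1/b)\bigr).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Such a sequence exists whenever $\bar P_K$ is bounded, since then $\liminf_K\tr P_K<\infty$. To compare with \eqref{eq:LKC}, note from \eqref{eq:R} that every $S\in\cS(r)$ satisfies $\log\det S\ge\log\det Q-2r$. Thus a bound of the form \eqref{eq:LKC} reflects the rate constraint alone, and the map $\cD_\alpha$ is the additional cost of PML.

\begin{remark}
For stable systems, the latency persists under a sufficiently small failure probability. Let $X$ be stationary with covariance $\Sigma_0$, and let \eqref{eq:pml} fail on an event $F$ with $\bP(F)\le\delta$. Put $\zeta=v^\top(X_k-\bE[X_k\mid H_{k-1}])$. Off $F$, the function $\tilde f(\cdot,Y_k)$ is still a probability density, so Jensen's inequality gives
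\[
\bE[\zeta\mid H_k]^2\le(\lambda-1)\bigl(\lambda\bE[\zeta^2\mid H_{k-1}]-\bE[\zeta^2\mid H_k]\bigr).
\]
On $F$ we use $\bE[\zeta\mid H_k]^2\le\bE[\zeta^2\mid H_k]$. Together these give $\bE\bigl[\bE[\zeta\mid H_k]^2\bigr]\le\alpha\bE\zeta^2+\lambda\bE[\zeta^2\mathbf 1_F]$. Since $(\bE\zeta^4)^{1/2}\le4\sqrt3\,v^\top\Sigma_0v$, we obtain $P_k\succeq(1-\alpha)\cL(P_{k-1})-7\lambda\sqrt\delta\,\Sigma_0$.
\end{remark}

\section{A Matching Mechanism}\label{sec:upper}

By Lemma~\ref{lem:dual}, a good mechanism is one whose complementary output nearly reveals a good estimate of the state. We compress the state into messages and arrange for the complementary output to identify all but the latest of them.

\begin{definition}[Arc mechanism]
Let $\tau$ be a positive integer. Let $M_0,M_1,\dots$ be positive integer messages, where $M_j$ is a function of $(U,X_{0:j\tau})$. At time $k$, with $j=\lfloor k/\tau\rfloor$, the sensor does the following.
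\begin{enumerate}
\item It divides the circle $\bR/\mathbb Z$ into consecutive arcs, one for each value of $M_{0:j}$ in lexicographic order. The length of an arc is the probability of its value given $H_{k-1}$.
\item It draws $\Theta_k$ uniformly from the arc of the true value.
\item It releases $Y_k=\Theta_k+N_k \bmod 1$, where $N_k$ is independent and uniform on $[b/2,1-b/2]$.
\end{enumerate}
\end{definition}

The output reveals only that $\Theta_k$ is not in the arc of length $b$ centered at $Y_k$.

\begin{lemma}\label{lem:private}
The arc mechanism is sequentially $\eps$-PML private. Its complementary output is $\tilde Y_k=\Theta_k+\tilde N_k\bmod1$, where $\tilde N_k$ is independent and uniform on $[-b/2,b/2]$.
\end{lemma}
\begin{proof}
Given $H_{k-1}$, the point $\Theta_k$ is uniform on the circle, and hence so is $Y_k$. Given $(X,H_{k-1})$, the density of $Y_k$ is at most $1/(1-b)=\lambda$. This proves \eqref{eq:pml}. The mixture of the laws of $N_k$ and $\tilde N_k$ with weights $1-b$ and $b$ is uniform, which gives \eqref{eq:dual}.
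\end{proof}

The proof shows that \eqref{eq:pml} holds even with the whole trajectory $X$ in place of $X_k$. Averaging over $H_{k-1}$ shows that the unconditional criterion of \cite{LKC} also holds, with $\delta=0$. The second main result concerns accuracy.

\begin{theorem}\label{thm:upper}
There is a universal constant $\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$ and $r=(1-7\eps^{1/6})\eps$. If the system \eqref{eq:sys} satisfies $(1-r^2)\rho(A)^2<1$ and $S\in\cS(r)$, then some arc mechanism achieves
\[
\limsup_{K\to\infty}\bar P_K\preceq(1+3\eps^{1/6})\,\cD_{r^2}(S).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The exponent $1/6$ and the constant $\eps_0$ are not optimized. The mechanism maintains a posterior on all past messages, and we make no claim about its computational cost.

\section{The Optimal Privacy--Accuracy Trade-off}\label{sec:main}

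\subsection{A Convex Program for the Optimal Error}
Fix a weight $G\succeq0$. Let $J^*(\eps)$ be the infimum of $\limsup_K\tr(G\bar P_K)$ over the sequentially $\eps$-PML private mechanisms for which $\bar P_K$ is bounded. For $r\in(0,1)$, consider the convex program
\begin{equation}\label{eq:V}
V(r):=\inf\bigl\{\tr(GP):\ P\succeq0,\ \ P=(1-r^2)(APA^\top+Q)+r^2S,\ \ S\in\cS(r)\bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
There is a universal constant $\eps_1>0$ such that, for every system \eqref{eq:sys}, every $G\succeq0$ and every $0<\eps\le\eps_1$,
\begin{equation}\label{eq:main}
(1-\gamma)\,V\bigl((1+\gamma)\eps\bigr)\le J^*(\eps)\le(1+\gamma)\,V\bigl((1-\gamma)\eps\bigr),\qquad\gamma:=7\eps^{1/6}.
\end{equation}
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:private} and Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:lower} with $q=\eps^{3/2}$, and put $r=(1+\gamma)\eps$. For small $\eps$ we have $\alpha/q\le\gamma<1$, $\eps+q\log(1/b)\le r$ and $\alpha\le r^2<1$. Hence $S\in\cS(r)$ and $P\succeq(1-\gamma)\cD_{r^2}(S)$.
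\end{proof}

For random walks, the two costs appear as separate terms.

\begin{corollary}\label{cor:walk}
Let $A=Q=I_n$ and $G=I_n/n$. As $\eps\to0$, uniformly in $n$,
\[
J^*(\eps)=\bigl(1+O(\eps^{1/6})\bigr)\Bigl(\frac n{2\eps}+\frac1{\eps^2}\Bigr).
\]
\end{corollary}
\begin{proof}
Here $\cD_{r^2}(S)=S+(r^{-2}-1)I_n$. By convexity and symmetry, the best choice is $S=(e^{2r/n}-1)^{-1}I_n$. Thus $V(r)=n/(2r)+r^{-2}+O(1)$, and \eqref{eq:main} applies.
\end{proof}

Under an MI budget $\eps$, the optimal error is $(e^{2\eps/n}-1)^{-1}\sim n/(2\eps)$. So for random walks, PML and MI privacy are asymptotically equivalent exactly when $n\eps\to\infty$. When $n\eps\to0$, latency dominates, and $n$ coordinates can be tracked as accurately as one.

\subsection{Unstable Systems and Feedback Control}
Let $a_1,\dots,a_n$ be the eigenvalues of $A$, and let $\Lambda(A):=\sum_i\log^+|a_i|$ be the threshold in the data-rate theorem. Let $\eps^*$ be the infimum of the budgets for which some sequentially private mechanism keeps $\bar P_K$ bounded.

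\begin{corollary}\label{cor:threshold}
Let $\rho(A)>1$ and $r^*:=\max\{\Lambda(A),\sqrt{1-\rho(A)^{-2}}\}$. As $r^*\to0$, uniformly over all systems \eqref{eq:sys},
\[
\eps^*=\bigl(1+O((r^*)^{1/6})\bigr)\,r^* .
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

A slightly unstable scalar system thus needs a budget of about $\sqrt{2\log|A|}$, far above its data rate $\log|A|$.

Next consider the plant $X_{k+1}=AX_k+Bu_k+W_k$, with $X_0$ and $W_k$ as in \eqref{eq:sys} and $(A,B)$ stabilizable. The input $u_k$ is a function of $H_k$. For $G_x,G_u\succ0$, let $J_{\rm LQ}(\eps)$ be the infimum of
\[
\limsup_{K\to\infty}\frac1K\sum_{k<K}\bE\bigl[|X_k|_{G_x}^2+|u_k|_{G_u}^2\bigr]
\]
over all controllers and mechanisms that satisfy \eqref{eq:pml} in closed loop. Let $\Pi$ be the stabilizing solution of the Riccati equation
\[
\Pi=G_x+A^\top\Pi A-G,\qquad G:=A^\top\Pi B(G_u+B^\top\Pi B)^{-1}B^\top\Pi A .
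\]

\begin{corollary}\label{cor:lq}
For $0<\eps\le\eps_1$ and this $G$, both bounds in \eqref{eq:main} hold with $J_{\rm LQ}(\eps)-\tr(\Pi Q)$ in place of $J^*(\eps)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\section{Conclusion}
For fully observed linear Gaussian systems, a small per-step PML budget $\eps$ acts like a link with rate $\eps$ and a geometric latency of mean about $1/\eps^2$. The program \eqref{eq:V} is therefore the best mechanism-independent lower bound on the average error, up to factors in the budget and the error that tend to one. The exact trade-off at a fixed budget remains open. So do the trade-off with a positive failure probability and the design of efficient mechanisms that approach the bound.

\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

(Step 1) We introduce an observer who sometimes sees the complementary output.

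We may assume that $Y_k$ is drawn from $f(X_k,y)\nu(dy)$ given $(X,H_{k-1})$. Indeed, $W_k$ is independent of $(X_k,H_k)$, so by induction this replacement preserves the law of $(X_k,H_k)$ for every $k$. Draw $\tilde Y_k$ from $\tilde f(X_k,y)\nu(dy)$ with fresh randomness, and let $\chi_k$ be independent Bernoulli variables with mean $q$. Let $O_k$ consist of $H_k$, $\chi_{0:k}$, and those $\tilde Y_i$ with $i\le k$ and $\chi_i=1$. Put $O_{-1}:=U$ and $S_k:=\bE\Cov(X_k\mid O_k)$.

The observer could use $\bE[X_k\mid O_{k-1}]$ when $\chi_k=0$ and $\bE[X_k\mid H_{k-1},\tilde Y_k]$ when $\chi_k=1$. Hence $S_k\preceq P_k$ and, for $k\ge1$,
\begin{equation}\label{eq:Sk}
S_k\preceq\cL(S_{k-1}),\qquad S_k\preceq(1-q)\cL(S_{k-1})+q\tilde P_k .
\end{equation}
Given $(X_k,O_{k-1})$, the new observation at time $k$ has density at most $\lambda b^{-\chi_k}$ with respect to a probability law that depends only on $O_{k-1}$. Therefore
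\[
I(X_k;O_k\mid O_{k-1})\le r:=\eps+q\log(1/b).
\]

(Step 2) We bound the rate, following the usual converse for sequential rate distortion \cite{TSM,Tanaka}.

Let $h_k:=h(X_k\mid O_k)$. Then $h_k\ge\min\{h(X_0),h(W_0)\}-r$ and $h_k\le\frac12\log\det(2\pi eS_k)$. So $h_k$ is finite and $S_k\succ0$. Estimating $X_k-\bE[X_k\mid O_k]$ linearly from $X_{k+1}-A\bE[X_k\mid O_k]$ leaves the error covariance $(S_k^{-1}+A^\top Q^{-1}A)^{-1}$. The chain rule and the Gaussian maximum-entropy bound then give
\[
h(X_{k+1}\mid O_k)-h_k=h(W_k)-h(X_k\mid X_{k+1},O_k)\ge R(S_k).
\]
Thus $R(S_k)\le r+h_{k+1}-h_k$. By convexity, $\bar S_K:=\frac1K\sum_{k<K}S_k$ satisfies $R(\bar S_K)\le r+(h_K-h_0)/K$.

Along the given sequence, $S_K$ and $h_K$ are bounded. Passing to a subsequence, we may assume that $\bar S_K\to S$. By \eqref{eq:R}, $\det\bar S_K$ is bounded away from zero. Hence $S\succ0$ and $R(S)\le r$.

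(Step 3) We combine rate and latency.

Average \eqref{eq:identity} and \eqref{eq:Sk} over $k=1,\dots,K$. The boundary terms vanish in the limit, because $P_K$ and $S_K$ are bounded. So the averages of $\tilde P_k$ converge to some $\tilde P\succeq0$, and
\[
P=(1-\alpha)\cL(P)+\alpha\tilde P,\qquad S\preceq\cL(S),\qquad S\preceq(1-q)\cL(S)+q\tilde P .
\]
The first relation gives $(1-\alpha)\rho(A)^2<1$ and $P=\cD_\alpha(\tilde P)\succeq\cD_\alpha(0)$. The second gives $S\in\cS(r)$. Applying $\cD_\alpha$ to the third and using \eqref{eq:growth}, we get
\[
\cD_\alpha(S)\preceq(1-q)\cL(\cD_\alpha(S))+qP\preceq\frac{1-q}{1-\alpha}\cD_\alpha(S)+qP .
\]
Therefore $P\succeq\frac{q-\alpha}{q(1-\alpha)}\cD_\alpha(S)$, which implies \eqref{eq:lower}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put
\[
\eta:=\eps^{1/6},\quad \tau:=\lceil\eps^{-7/4}\rceil,\quad \theta:=e^{-\eta(1-\eta)b},\quad \alpha_1:=(1-\eta)\alpha,\quad \beta:=(1-2\eta)\alpha .
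\]
Then $r=(1-7\eta)\eps$, $\tau\eps\ge\eta^{-9/2}$ and $\tau\alpha=O(\eta^{3/2})$. Throughout this appendix $\eps$ is small, and each smallness condition involves $\eps$ alone. In particular, we assume that $\lambda\le2$, $\eta<1/7$ and $r^2\le\beta$, so that $\cD_\beta$ and $\cD_\alpha$ are defined.

Because the order is lexicographic, the arcs that share a prefix $M_{0:i}$ form a single arc. We call it a \emph{cell of level $i$}. Its length $p$ at time $k$ is the probability of that prefix given $H_{k-1}$. By Bayes' rule, its length at time $k+1$ is
\begin{equation}\label{eq:update}
p'=\lambda(p-o),
\end{equation}
where $o$ is the length of its overlap with the arc of length $b$ centered at $Y_k$.

The proof rests on two lemmas. The first concerns one update. Define
\[
s(p):=\min\{p,1-p\},\qquad d(p):=\min\{s(p),b\},\qquad g(p):=s(p)^{1-\eta}+\frac4\eta\,p(1-p).
\]

\begin{lemma}\label{lem:step}
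For small $\eps$, every $p\in[0,1]$ and uniform $Y_k$, the update \eqref{eq:update} satisfies
\begin{align}
\bE (p')^{1-\eta}&\le\theta p^{1-\eta}+2(1-\theta)p,\label{eq:small}\\
\bE g(p')&\le(1-\alpha_1)g(p)-\frac{\eta b}{216}\,d(p).\label{eq:drift}
\end{align}
\end{lemma}
\begin{proof}
Since $\bE o=pb$, we have $\bE p'=p$. If $p\le\eta b$, then $\bP(p'>0)\le1-b+p\le e^{-(1-\eta)b}$, and H\"older's inequality gives $\bE(p')^{1-\eta}\le\theta p^{1-\eta}$. If $p>\eta b$, then $\bE(p')^{1-\eta}\le p^{1-\eta}$ and $p^{-\eta}\le(\eta b)^{-\eta}\le2$. This proves \eqref{eq:small}.

The complement of a cell is an arc that also obeys \eqref{eq:update}. So for \eqref{eq:drift} we may assume $0<p\le1/2$. Write $d=\min\{p,b\}$, $\bar d=\max\{p,b\}\le1/2$ and $w=p(1-p)$. As a function of $Y_k$, the overlap is a trapezoid of height $d$, with a plateau of length $\bar d-d$ and two ramps of length $d$. Hence $\bE o^2=d^2(\bar d-d/3)$, and
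\[
\Var p'=\lambda^2d^2\bigl(\bar d(1-\bar d)-d/3\bigr).
\]
This has two consequences:
\begin{equation}\label{eq:var}
\Var p'\ge pbd/6,\qquad \Var p'\ge\alpha(w-d).
\end{equation}
The first uses $d\bar d=pb$. For the second, $\Var p'=\alpha(w-b/3)$ if $p\ge b$, and $w\le d$ otherwise.

Since $0\le p'\le2p$, Taylor's formula and \eqref{eq:var} give
\[
\bE s(p')^{1-\eta}\le\bE(p')^{1-\eta}\le p^{1-\eta}-\frac\eta{12}\,p^{-1-\eta}\Var p'\le p^{1-\eta}-3F,
\qquad F:=\frac{\eta b}{216}\,d\,p^{-\eta}.
\]
Also $\bE[p'(1-p')]=w-\Var p'\le(1-\alpha)w+\alpha d$. Therefore
\begin{equation}\label{eq:three}
\bE g(p')-(1-\alpha_1)g(p)\le\bigl(\alpha p^{1-\eta}-4\alpha w\bigr)+\frac{4\alpha d}\eta-3F .
\end{equation}
For small $\eps$ we have $\alpha\le\eta^2b/864$, so $4\alpha d/\eta\le F$. If $p\le\eta/864$, then $\alpha p\le\eta bd/216$. This follows from $\alpha\le\eta b/216$ when $d=p$, and from $\alpha\le4b^2$ when $d=b$. In this case $\alpha p^{1-\eta}\le F$. If $p>\eta/864$, then $p^{-\eta}\le2$ for small $\eps$, so $\alpha p^{1-\eta}\le4\alpha w$. In both cases the right side of \eqref{eq:three} is at most $-F$, which proves \eqref{eq:drift}.
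\end{proof}

The second lemma supplies the messages.

\begin{lemma}\label{lem:messages}
Let $\eps$ be small and $S\in\cS(r)$. There exist a seed $U$, positive integers $M_j$ that are functions of $(U,X_{0:j\tau})$, and vectors $Z_j$ that are functions of $(U,M_{0:j})$, such that the following hold.
\begin{enumerate}
\item $(X,Z)$ is centered and jointly Gaussian, and $\Cov(X_k\mid Z_{0:j})\preceq\cL^{k-j\tau}(S)$ for $k\ge j\tau$.
\item Let $\mu_l$ be the probability of the realized value of $M_l$ given $(U,M_{0:l-1})$. There are numbers $\cI_0<\infty$ and $\cI_l\le\tau r$ for $l\ge1$ such that, for $0\le i\le j$,
\begin{equation}\label{eq:renyi}
\bE(\mu_i\cdots\mu_j)^{-\eta}\le\prod_{l=i}^j4e^{\eta(1+4\eta)\cI_l}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
We first specify the law of $Z$. Choose square matrices with $C_0^\top C_0=S^{-1}$ and $C_l^\top C_l=S^{-1}-(\cL^\tau(S))^{-1}$ for $l\ge1$. Given $X$, let the $Z_l$ be independent with laws $\cN(C_lX_{l\tau},I_n)$. The Kalman recursion is monotone, so $\Cov(X_{l\tau}\mid Z_{0:l})\preceq S$ by induction. This gives (i). Define
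\[
\imath_l:=\log\frac{f(Z_l\mid X_{l\tau})}{f(Z_l\mid Z_{0:l-1})},\qquad \cI_l:=\bE\imath_l,
\]
where $f(\cdot\mid\cdot)$ denotes a conditional density. Since $R$ is nonincreasing, for $l\ge1$ we have
\[
\cI_l\le\frac12\log\det\bigl(I_n+C_l\cL^\tau(S)C_l^\top\bigr)=\frac12\log\frac{\det\cL^\tau(S)}{\det S}=\sum_{t<\tau}R(\cL^t(S))\le\tau r .
\]

We realize $Z$ by the Poisson functional representation \cite{SFRL}, which states the following. Let $T_1<T_2<\cdots$ be a unit-rate Poisson process, let $\bar Z_1,\bar Z_2,\dots$ be independent samples of a reference law, and let $\phi$ be the density of a target law with respect to it. If $M$ minimizes $T_m/\phi(\bar Z_m)$ over $m$, then $\bar Z_M$ has the target law and
\begin{equation}\label{eq:pfr}
\bE[M\mid\bar Z_M]\le1+\phi(\bar Z_M).
\end{equation}
(The minimum value $t$ is standard exponential and independent of $\bar Z_M$. Given both, $M-1$ is Poisson with mean at most $t\phi(\bar Z_M)$.)

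For each $l$, let $U$ contain an independent Poisson process and an independent sequence of standard Gaussian vectors. An affine map depending on $Z_{0:l-1}$ turns these vectors into samples of $f(\cdot\mid Z_{0:l-1})$, which we take as the reference law. With the target $\cN(C_lX_{l\tau},I_n)$, let $M_l$ be the selected index and $Z_l$ the selected sample. Then $(X,Z)$ has the specified law. The law of $(M_l,Z_l)$ given $X$ and the earlier pairs depends only on $(X_{l\tau},Z_{0:l-1})$. Hence the $M_l$ are independent given $(X,Z)$, and \eqref{eq:pfr} gives $\bE[M_l\mid X,Z]\le1+e^{\imath_l}$.

It remains to prove (ii). Sums and products below run over $l=i,\dots,j$. Let $N=j-i+1$, $\imath=\sum\imath_l$ and $\cI=\sum\cI_l$. Given $Z_{0:i-1}$, the variable $\imath$ is the information density of the jointly Gaussian vectors $(X_{l\tau})_{l=i}^j$ and $Z_{i:j}$. Let $c_m$ be their canonical correlations, so that $\cI=-\frac12\sum_m\log(1-c_m^2)$. Taking normalized sums and differences of the canonical coordinates gives $\imath=\cI+\frac12\sum_mc_m(x_m^2-y_m^2)$, with independent standard Gaussian $x_m,y_m$. For $t\in[0,1]$, it follows that
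\[
\bE e^{t\imath}=e^{t\cI}\prod_m(1-t^2c_m^2)^{-1/2}\le e^{(t+t^2)\cI}.
\]
Moreover $\bE[e^{-\imath_l}\mid X,Z_{0:l-1}]=1$, so $\bE\prod(1+e^{-\imath_l})=2^N$. Let $\omega:=\eta(1+\eta)/(1-\eta)\le1/2$. By the inequalities of Jensen and Cauchy--Schwarz,
\begin{equation}\label{eq:moment}
\bE\prod M_l^\omega\le\bE\Bigl[e^{\omega\imath}\prod(1+e^{-\imath_l})^{1/2}\Bigr]\le2^{N/2}e^{\omega(1+2\omega)\cI}.
\end{equation}

For a probability vector $(p_m)$ and positive weights $(w_m)$ of total at most one, H\"older's inequality gives
\[
\sum_mp_m^{1-\eta}\le\Bigl(\sum_mp_mw_m^{-\eta/(1-\eta)}\Bigr)^{1-\eta}.
\]
Apply this to the law of $M_{i:j}$ given $(U,M_{0:i-1})$, with $w_m=\prod\frac\eta{1+\eta}m_l^{-1-\eta}$. Averaging and using Jensen's inequality, we get
\[
\bE(\mu_i\cdots\mu_j)^{-\eta}\le(1+1/\eta)^{\eta N}\Bigl(\bE\prod M_l^\omega\Bigr)^{1-\eta}.
\]
Now \eqref{eq:renyi} follows from \eqref{eq:moment}, because $(1+1/\eta)^\eta\le2$ and $(1+\eta)(1+2\omega)\le1+4\eta$ for small $\eps$.
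\end{proof}

We now run the arc mechanism with these messages.

(Step 1) We show that the outputs keep up with the messages.

Let $p_j^\star$ be the length of the true cell of level $j$ at time $(j+1)\tau$. Put $z_j:=\bE[(p_j^\star)^{-\eta}\mid U,X]$, with $p_{-1}^\star=z_{-1}=1$. The outputs before time $j\tau$ are independent of $X$ given $(U,M_{0:j-1})$. So the true cell of level $j$ has length $p_{j-1}^\star\mu_j$ at time $j\tau$.

Let $p$ be its length at a time $k$ with $j\tau\le k<(j+1)\tau$. Given $(X,H_{k-1})$, the output $Y_k$ has density $p'/p$, where $p'$ is the function of $Y_k$ in \eqref{eq:update}. Hence \eqref{eq:small} gives
\[
\bE[(p')^{-\eta}\mid X,H_{k-1}]\le\theta p^{-\eta}+2(1-\theta).
\]
Since $\mu_j$ is a function of $(U,X)$, iterating $\tau$ times yields $z_j\le\theta^\tau\mu_j^{-\eta}z_{j-1}+2$. Therefore
\[
z_j\le2+2\sum_{i=0}^j\theta^{\tau(j-i+1)}(\mu_i\cdots\mu_j)^{-\eta}.
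\]
We have $(1+4\eta)r\le(1-3\eta)\eps$ and, for small $\eps$, $(1-\eta)b\ge(1-2\eta)\eps$. Thus, for $l\ge1$,
\[
4\theta^\tau e^{\eta(1+4\eta)\cI_l}\le4e^{-\eta^2\tau\eps}\le1/2 .
\]
By \eqref{eq:renyi}, every $\bE z_j$ is finite, and
\begin{equation}\label{eq:backlog}
\limsup_{j\to\infty}\bE z_j\le4 .
\end{equation}
Note that $\bE z_j$ is the expected sum of $p^{1-\eta}$ over the cells of level $j$ at time $(j+1)\tau$.

(Step 2) We show that the complementary output identifies the older messages.

At time $k$, let $\hat M_{0:j}$ be the label of the arc that contains $\tilde Y_k$, where $j=\lfloor k/\tau\rfloor$. Since $\tilde Y_k$ is uniform given $H_{k-1}$, the pairs $(U,\hat M_{0:j})$ and $(U,M_{0:j})$ have the same law.

Let $e_{i,t}$ be the probability that $\hat M_{0:i}\ne M_{0:i}$ at time $k=(i+1)\tau+t$, where $t\ge0$. A rotation by at most $b/2$ moves a length of at most $d(p)$ out of a cell of length $p$. As $\Theta_k$ is uniform given $H_{k-1}$, the number $e_{i,t}$ is at most the expected sum of $d(p)$ over the cells of level $i$ at that time. Let $g_{i,t}$ be the corresponding expected sum of $g(p)$. Summing \eqref{eq:drift} over the cells gives
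\[
g_{i,t+1}\le(1-\alpha_1)g_{i,t}-\frac{\eta b}{216}e_{i,t},\qquad\text{and}\qquad g_{i,0}\le\bE z_i+\frac4\eta .
\]
Dividing by $(1-\alpha_1)^{t+1}$ and telescoping, we obtain
\begin{equation}\label{eq:errors}
\sum_{t\ge0}(1-\alpha_1)^{-t}e_{i,t}\le\Gamma_i:=\frac{216}{\eta b}\Bigl(\bE z_i+\frac4\eta\Bigr).
\end{equation}
By \eqref{eq:backlog}, $\limsup_i\Gamma_i\le1728/(\eta^2b)$.

(Step 3) We bound the averages of $\tilde P_k$.

Let $S':=\cL^{2\tau}(S)$ and $D:=\cD_\beta(S')$. Fix a vector $v$ and a time $k$ with $j=\lfloor k/\tau\rfloor\ge1$, and put $\zeta:=v^\top X_k$. Let $\xi_i:=\bE[\zeta\mid Z_{0:i}]$, with $\xi_{-1}=0$. This is a function of $(U,M_{0:i})$. Let $\hat\xi_i$ be the same function of $(U,\hat M_{0:i})$. Then
\[
v^\top\tilde P_kv\le\bE(\zeta-\hat\xi_{j-1})^2 .
\]
The event $\hat M_{0:j-1}=M_{0:j-1}$ contributes at most $\bE(\zeta-\xi_{j-1})^2\le v^\top S'v$ to the right side.

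Otherwise the first mismatch occurs at some index $i\le j-1$. This event has probability at most $e_{i,t}$, where $t=k-(i+1)\tau\ge0$. On it,
\[
\zeta-\hat\xi_{j-1}=(\zeta-\xi_{i-1})-(\hat\xi_{j-1}-\hat\xi_{i-1}).
\]
The second bracket has the same law as $\xi_{j-1}-\xi_{i-1}$. So, unconditionally, each bracket is a centered Gaussian variable with variance at most $\bE(\zeta-\xi_{i-1})^2$. For $i\ge1$, Lemma~\ref{lem:messages}(i) and \eqref{eq:growth} bound this variance by
\[
v^\top\cL^t(S')v\le(1-\beta)^{-t}v^\top Dv .
\]
For $i=0$ the same bound holds with an extra factor $c_0\ge1$, chosen so that $\Sigma_0\preceq c_0S$.

If $\Delta\sim\cN(0,\sigma^2)$, $E$ is any event and $y\ge0$, then
\[
\bE[\Delta^2\mathbf 1_E]\le\sigma^2\bigl(y\bP(E)+6e^{-y/4}\bigr),
\]
since $x\le y+4e^{(x-y)/4}$ for all $x$. We use $y_t:=8(1+\eta\alpha t)/\eta$. From $(1-\alpha_1)/(1-\beta)\le e^{-\eta\alpha}$ we get
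\[
y_t(1-\beta)^{-t}\le\frac8\eta(1-\alpha_1)^{-t}.
\]
For small $\eps$ we also have $(1-\beta)^{-1}\le e^\alpha$, and hence
\[
\sum_{t\ge0}(1-\beta)^{-t}e^{-y_t/4}\le\frac{e^{-2/\eta}}{1-e^{-\alpha}}\le1 .
\]
By \eqref{eq:errors}, a first mismatch at a fixed index $i\ge1$ therefore contributes at most $4(8\Gamma_i/\eta+6)v^\top Dv$, summed over all times $k$. The index $i=0$ and the times $k<\tau$ contribute a finite total. At most $K/\tau$ indices occur before time $K$. Since $\tau b\ge\frac12\eta^{-9/2}$, for small $\eps$ we conclude that
\begin{equation}\label{eq:tildeP}
\limsup_{K\to\infty}\frac1K\sum_{k<K}\tilde P_k\preceq S'+\frac4\tau\Bigl(\frac{8\cdot1728}{\eta^3b}+6\Bigr)D\preceq S'+\eta D .
\end{equation}

(Step 4) We return to $P_k$.

Iterating \eqref{eq:identity} gives
\[
P_k=(1-\alpha)^kA^kP_0(A^k)^\top+\sum_{t<k}(1-\alpha)^tA^t\bigl((1-\alpha)Q+\alpha\tilde P_{k-t}\bigr)(A^t)^\top .
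\]
All terms are positive semidefinite, and $(1-\alpha)\rho(A)^2<1$. Averaging over $k$ and using \eqref{eq:tildeP}, we get $\limsup_K\bar P_K\preceq\cD_\alpha(S'+\eta D)$.

Let $\kappa:=\alpha/\beta=1/(1-2\eta)$. Since $D\preceq\cL(D)$ and $\alpha\eta\le\kappa(\alpha-\beta)$,
\[
(1-\alpha)\cL(\kappa D)+\alpha(S'+\eta D)\preceq\kappa\bigl((1-\beta)\cL(D)+\beta S'\bigr)=\kappa D .
\]
Iterating this inequality shows that $\cD_\alpha(S'+\eta D)\preceq\kappa D$. Finally, by \eqref{eq:growth} and $r^2\le\beta$,
\[
D=\cL^{2\tau}(\cD_\beta(S))\preceq e^{2\tau\alpha}\cD_{r^2}(S).
\]
For small $\eps$ we have $\kappa e^{2\tau\alpha}\le1+3\eta$, which completes the proof. \hfill$\square$

\section{Proofs of Corollaries~\ref{cor:threshold} and~\ref{cor:lq}}\label{app:cor}

(Proof of Corollary~\ref{cor:threshold}) We first verify the known fact that $\cS(r)$ is empty for $r<\Lambda(A)$ and nonempty for $r>\Lambda(A)$; see \cite{TanakaLQG}. This statement does not depend on the choice of coordinates. Let $\sigma_i(A)$ denote the singular values of $A$.

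If $S\in\cS(r)$, choose coordinates in which $S=I_n$. Then $\cL(S)$ dominates both $I_n$ and $AA^\top$. By Weyl's majorization inequality, $r\ge R(S)\ge\sum_i\log^+\sigma_i(A)\ge\Lambda(A)$.

If $r>\Lambda(A)$, rescale the real Jordan form so that $\sum_i\log^+\sigma_i(A)<r$. Let $T:=c\max\{AA^\top,I_n\}+Q$, where the maximum acts on eigenvalues. For large $c$ we have $\frac12\log\det(T/c)\le r$. The map $\Phi(S):=(\cL(S)^{-1}+c^{-1}I_n-T^{-1})^{-1}$ is monotone, with $\Phi(0)\succ0$ and $\Phi(cI_n)\preceq cI_n$. So its iterates from $cI_n$ decrease to a fixed point $S\succ0$. This point satisfies $S\preceq\cL(S)\preceq T$ and
\[
R(S)=\tfrac12\log\det\bigl(I_n+\cL(S)(c^{-1}I_n-T^{-1})\bigr)\le\tfrac12\log\det(T/c)\le r .
\]

It follows that $V(r)$ is infinite for $r<r^*$ and finite for $r^*<r<1$. By Theorem~\ref{thm:main}, for $\eps\le\eps_1$, a bounded average error is impossible if $(1+\gamma)\eps<r^*$ and possible if $(1-\gamma)\eps>r^*$. This gives the claim. \hfill$\square$

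(Proof of Corollary~\ref{cor:lq}) The controlled state differs from the uncontrolled state \eqref{eq:sys} by a function of $H_{k-1}$. So, for any controller, closed-loop mechanisms correspond to mechanisms for \eqref{eq:sys}, and this correspondence preserves \eqref{eq:pml} and $P_k$. Let $\Omega:=G_u+B^\top\Pi B$ and $L:=-\Omega^{-1}B^\top\Pi A$. Completing the square gives
\[
\sum_{k<K}\bE\bigl[|X_k|^2_{G_x}+|u_k|^2_{G_u}\bigr]
=\bE|X_0|^2_\Pi-\bE|X_K|^2_\Pi+K\tr(\Pi Q)+\sum_{k<K}\bE|u_k-LX_k|^2_\Omega .
\]
Each term of the last sum is at least $\tr(GP_k)$, with equality for $u_k=L\,\bE[X_k\mid H_k]$. This controller and Theorem~\ref{thm:upper} give the upper bound.

Conversely, suppose that the cost is finite. Since $G_x\succ0$, there is a sequence $K\to\infty$ along which $\bE|X_K|^2$, and hence $P_K$, is bounded and $\bar P_K$ converges. Applying Theorem~\ref{thm:lower} along this sequence, as in the proof of Theorem~\ref{thm:main}, gives the lower bound. \hfill$\square$

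\end{document}
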